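\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\Vb{\overline{\mathcal{V}}}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{exam}[theo]{Example}

\title[Optimal potentials when both data change sign]{Optimal potentials when both data change sign:\\ a necessary and sufficient condition for existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $\int_D gu\,dx$, where $u\in H^1_0(D)$ solves $-\Delta u+Vu=f$ and the control $V\ge0$ is subject to $\int_D\Psi(V)\,dx\le1$. Buttazzo, Maestre and Velichkov proved that an optimal potential exists when one of $f,g$ has constant sign and $\Psi$ is strictly decreasing and satisfies a strong form of convexity. We remove the convexity assumption, and we characterize the functions $\Psi$, continuous at infinity, for which the sign assumption can be removed as well. If $\Psi$ is convex and finite on $(0,+\infty)$, the condition is that $\Psi(0)=+\infty$ and $\int^{+\infty}\sqrt{-\Psi'(s)}\,ds=+\infty$. Thus for $\Psi(s)=s^{-p}$ a solution exists for all $f,g\in L^2(D)$ exactly when $p\le1$, while for $\Psi(s)=e^{-\alpha s}$ every domain carries smooth data for which there is no solution.
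\end{abstract}

\maketitle

\noindent\textbf{Keywords:} optimal potentials, Schr\"odinger operators, capacitary measures, nonconvex constraints, nonexistence

\medskip\noindent\textbf{2020 Mathematics Subject Classification:} 49J20, 49J45, 49Q10, 35J10

\section{Introduction and statement of the problem}\label{sintro}

Let $D\subset\R^d$, $d\ge1$, be a nonempty bounded open set and let $f,g\in L^2(D)$. This paper is concerned with the solvability of the optimal control problem
\begin{equation}\label{minpb}
\min\bigg\{\int_D gu\,dx\ :\ -\Delta u+Vu=f,\ u\in H^1_0(D),\ V\in\V\bigg\},
\end{equation}
where, for a given nonincreasing function $\Psi:[0,+\infty]\to[0,+\infty]$,
\[
\V=\bigg\{V:D\to[0,+\infty]\text{ Lebesgue measurable}\ :\ \int_D\Psi(V)\,dx\le1\bigg\}.
\]
The state equation is understood weakly, with solution and test functions in $H^1_0(D)\cap L^2(V\,dx)$. In particular, two potentials that agree almost everywhere give the same state.

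Buttazzo, Gerolin, Ruffini and Velichkov \cite{bgrv} obtained optimal potentials for costs that are monotone in $V$, which covers \eqref{minpb} when $f\ge0\ge g$. Buttazzo, Maestre and Velichkov \cite[Theorem 2.4 and Remark 2.5]{bmv} then showed that it is enough for \emph{one} of $f,g$ to have constant sign. Both results require that $\Psi$ be strictly decreasing and that $s\mapsto\Psi^{-1}(s^q)$ be convex for some $q>1$, which forces $\Psi$ to be convex. The model cases are $s^{-p}$ and $e^{-\alpha s}$. Later work of Buttazzo, Casado-D\'iaz and Maestre deals with general integral costs, either on $\R^d$ with controls that may be capacitary measures \cite{bcm21}, or with a convex superlinear penalization that gives weak compactness in $L^1$ \cite{bcm23,bcm26}. For the related shape optimization problem, Buttazzo and Velichkov \cite{bv} found an optimal quasi-open set for arbitrary $f$ and $g$. To our knowledge it has not been decided whether \eqref{minpb} is solvable when both data change sign, or when $\Psi$ is not convex.

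We answer both questions. Let $\Psi$ be nonincreasing and lower semicontinuous. On $[0,+\infty)$ let $\Phi$ be its convex envelope, that is, the supremum of the affine functions lying below $\Psi$ there, and put $\Phi(+\infty)=\Psi(+\infty)$. Set
\[
s_0=\inf\{s\ge0:\Psi(s)<+\infty\},\qquad \omega(s)=-\Phi'_+(s)\quad\text{for }s>s_0,
\]
where $\Phi'_+$ is the right derivative. The condition that governs the problem is
\begin{equation}\label{H}
\Psi(s_0)=+\infty\qquad\text{and}\qquad\int_{s_0+1}^{+\infty}\sqrt{\omega(s)}\,ds=+\infty .
\end{equation}
Leaving aside the trivial cases in which $\V$ has at most one element, we prove the following.
\begin{itemize}
\item If $f$ or $g$ has constant sign, then \eqref{minpb} has a solution, with no further assumption on $\Psi$ (Theorem \ref{texist}).
\item If \eqref{H} holds, then \eqref{minpb} has a solution for all $f,g\in L^2(D)$ (Theorem \ref{texist}).
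\item If $\Psi$ is continuous at $+\infty$ and \eqref{H} fails, then there are Lipschitz functions $f,g$, compactly supported in $D$, for which \eqref{minpb} has no solution (Theorem \ref{tiff}).
\end{itemize}

Here is an informal explanation of \eqref{H}. When both data change sign, it may be advantageous to separate the regions $\{u>0\}$ and $\{u<0\}$ by a Dirichlet condition on an interface of measure zero. A quasi-open set can have such a crack, but a potential can produce it only by failing to be integrable across the interface. If $v$ is the adjoint state and $\lambda$ the multiplier of the constraint, optimality gives $uv=\lambda\omega(V)$, and one expects $uv\approx t^2$ at distance $t$ from the interface. The first half of \eqref{H} ensures that $\lambda>0$, and the second half says that $\omega^{-1}(t^2)$ is not integrable at $t=0$. The proofs use no regularity of the interface. The way in which a given singular potential can disconnect a domain was studied by Orsina and Ponce \cite{op}.

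Section \ref{srel} shows that, for all $\Psi$, $f$ and $g$, the relaxed problem is solved by an admissible potential together with a Dirichlet condition. In Section \ref{sexist} this Dirichlet condition is removed, which gives the existence theorem and an extension to concave costs. Section \ref{snec} proves that \eqref{H} is necessary, and Section \ref{sexam} collects some examples.

\section{Optimal measures for the relaxed problem}\label{srel}

Throughout the paper we assume that:
\begin{itemize}
\item[i)] $\Psi$ is nonincreasing and lower semicontinuous;
\item[ii)] $s_0<+\infty$ and $|D|\Psi(+\infty)\le1$.
\end{itemize}
If ii) fails, $\V$ has at most one element. The function $\Phi$ is nonincreasing, nonnegative, and finite on $(s_0,+\infty)$, and $\omega$ is nonincreasing and tends to $0$ at infinity. We use the conventions $0\cdot\infty=0$ and $\sgn0=0$, we write $\|\cdot\|_q$ for the norm of $L^q(D)$, and we extend the functions of $H^1_0(D)$ by zero.

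A capacitary measure is a nonnegative Borel measure $\mu$ on $D$, not necessarily finite, that does not charge sets of zero capacity. Sobolev functions are identified with Borel quasi-continuous representatives, and ``q.e.'' means outside a set of zero capacity (everywhere, if $d=1$). The space $H_\mu=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space for
\[
\langle\phi,\psi\rangle_\mu=\int_D\nabla\phi\cdot\nabla\psi\,dx+\int_D\phi\psi\,d\mu ,
\]
with norm $\|\cdot\|_\mu$. For $h\in L^2(D)$ we define $R_\mu h\in H_\mu$ by $\langle R_\mu h,\phi\rangle_\mu=\int_Dh\phi\,dx$ for all $\phi\in H_\mu$, and we put
\[
J(\mu)=\int_DgR_\mu f\,dx=\int_DfR_\mu g\,dx,\qquad w_\mu=R_\mu1,\qquad\Omega_\mu=\{w_\mu>0\}.
\]
A potential $V$ is identified with the measure $V\,dx$. For a Borel set $S$, the measure $\infty_S$ is $+\infty$ on the sets that meet $S$ in positive capacity and $0$ on the others; adding it to $\mu$ imposes the condition $\phi=0$ q.e.\ on $S$. If $H_\nu$ is a closed subspace of $H_\mu$ with the induced scalar product, then $R_\nu h$ is the orthogonal projection of $R_\mu h$ onto $H_\nu$. We need three classical facts, for which see \cite{bubu,dmga,dmmo}.
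\begin{itemize}
\item[(P1)] Every sequence of capacitary measures has a subsequence $(\mu_n)$ that $\gamma$-converges to a capacitary measure $\mu$. Then $R_{\mu_n}h\to R_\mu h$ in $L^2(D)$ for all $h\in L^2(D)$, and every $\phi\in H_\mu$ is the $L^2$ limit of functions $\phi_n\in H_{\mu_n}$ with $\|\phi_n\|_{\mu_n}\to\|\phi\|_\mu$.
\item[(P2)] Every $\phi\in H_\mu$ vanishes q.e.\ outside $\Omega_\mu$. In particular, $H_\mu$ determines $\Omega_\mu$ up to a set of zero capacity.
\item[(P3)] A quasi-continuous function that is nonnegative a.e.\ on a quasi-open set is nonnegative q.e.\ on that set.
\end{itemize}

Since $w_\mu\in L^2(\mu)$, the restriction of $\mu$ to $\Omega_\mu$ is $\sigma$-finite. We write its Lebesgue decomposition as $V_\mu\,dx+\mu^s$, with $V_\mu$ finite on $\Omega_\mu$, and we set $V_\mu=+\infty$ outside $\Omega_\mu$. The relaxed problem is
\begin{equation}\label{relpb}
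\min\big\{J(\mu):\mu\in\Vb\big\},\qquad\Vb=\bigg\{\mu\text{ capacitary}\ :\ \int_D\Phi(V_\mu)\,dx\le1\bigg\}.
\end{equation}
The semicontinuity argument of \cite{bgrv,bmv} depends on their convexity assumption, so we use a dual description of $\Vb$ instead. For $t\ge0$ let
\[
W(t)=\inf_{s\in[0,+\infty]}\big(st+\Psi(s)\big).
\]
The function $W$ is finite, nonnegative and nondecreasing, and it is concave on $(0,+\infty)$; hence it is lower semicontinuous. Moreover $W(0)=\Psi(+\infty)$ and $W(0^+)=\inf_{[0,+\infty)}\Psi$. Since the affine minorants of $\Psi$ have nonpositive slope,
\begin{equation}\label{legendre}
\Phi(s)=\sup\big\{W(t)-st\ :\ t\ge0\text{ rational}\big\}\qquad\text{for all }s\in[0,+\infty],
\end{equation}
and the same holds with $t\ge0$ real.

\begin{lemm}\label{ldual}
A capacitary measure $\mu$ belongs to $\Vb$ if and only if
\begin{equation}\label{dual}
\int_DW(\phi^2)\,dx\le1+\int_D\phi^2\,d\mu\qquad\text{for all }\phi\in H_\mu .
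\end{equation}
Consequently $\Vb$ is $\gamma$-compact, it contains every potential $U$ with $\int_D\Phi(U)\,dx\le1$ (in particular it contains $\V$), and it is stable under the addition of a capacitary measure.
\end{lemm}

\begin{proof}
By (P2) and the inequality $W(t)\le\Phi(s)+st$, every $\mu\in\Vb$ satisfies \eqref{dual}. So does every potential $U$ as in the statement.

Conversely, assume \eqref{dual}. The functions $w_\mu\zeta$, $\zeta\in C_c^\infty(D)$, belong to $H_\mu$, and $C_c^\infty(D)$ is dense in $L^2$ of the finite measure $w_\mu^2(\mu+dx)$. By Fatou's lemma, the inequality in \eqref{dual} therefore holds for every Borel function $\phi\in L^2(\mu+dx)$ vanishing outside $\Omega_\mu$. Let $Z$ be a Borel null set carrying $\mu^s$, and let $t_0=0,t_1,t_2,\dots$ enumerate the nonnegative rationals. For $x\in\{w_\mu>1/k\}\setminus Z$ let $\tau_k(x)$ be the first of $t_0,\dots,t_k$ at which $W(t)-tV_\mu(x)$ is largest, and let $\tau_k=0$ elsewhere. The choice $\phi=\sqrt{\tau_k}$ gives
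\[
\int_D\big(W(\tau_k)-\tau_kV_\mu\big)\,dx\le1 .
\]
The integrands are nonnegative and, by \eqref{legendre}, increase a.e.\ to $\Phi(V_\mu)$. Hence $\mu\in\Vb$.

Property \eqref{dual} is clearly preserved when $\mu$ increases. It is also preserved by $\gamma$-limits. Indeed, for $\phi_n$ as in (P1), the lower semicontinuity of the Dirichlet integral gives $\limsup_n\int\phi_n^2\,d\mu_n\le\int\phi^2\,d\mu$, and Fatou's lemma applies to the left-hand side.
\end{proof}

By Lemma \ref{ldual} and (P1), the solutions of \eqref{relpb} form a nonempty $\gamma$-compact set. Until the end of Section \ref{sexist}, $\mu$ denotes \emph{a solution of \eqref{relpb} for which $\int_Dw_\mu\,dx$ is smallest}, and
\[
\Omega=\Omega_\mu,\qquad V=V_\mu,\qquad u=R_\mu f,\qquad v=-R_\mu g .
\]

We shall perturb $\mu$ into nonnegative measures $\mu+\eps\sigma$, where either $\sigma=-\mu^s$ or $\sigma=h\,dx$ with $h$ bounded and zero outside $\Omega$. For small $\eps$ this changes neither $H_\mu$ nor $\Omega$, and the new density is $V$ or $V+\eps h$, respectively. Let $T$ be the bounded self-adjoint operator on $H_\mu$ given by $\langle T\phi,\psi\rangle_\mu=\int\phi\psi\,d\sigma$. Then $R_{\mu+\eps\sigma}f=(I+\eps T)^{-1}u$, so that
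\begin{equation}\label{expand}
J(\mu+\eps\sigma)=-\big\langle v,(I+\eps T)^{-1}u\big\rangle_\mu
=J(\mu)+\eps\int_D uv\,d\sigma-\eps^2\langle Tu,Tv\rangle_\mu+O(\eps^3).
\end{equation}

The weak inequality $uv\ge0$ in the next lemma is \cite[Lemma 2.1]{bmv}; conditions of this type go back to \cite{bdm}. The idea of imposing a Dirichlet condition on the zero sets of $u$ and $v$ is taken from \cite{bv}.

\begin{lemm}\label{lsign}
We have $uv>0$ q.e.\ in $\Omega$, and $\mu^s=0$.
\end{lemm}

\begin{proof}
The measure $\nu=\mu+\infty_{\{u=0\}}$ belongs to $\Vb$, and $H_\nu$ is a closed subspace of $H_\mu$ containing $u$. Thus $R_\nu f=u$, and $\nu$ also solves \eqref{relpb}. By the choice of $\mu$,
\[
\|w_\mu\|_\mu^2=\int_Dw_\mu\,dx\le\int_Dw_\nu\,dx=\|w_\nu\|_\mu^2 .
\]
Since $w_\nu$ is the projection of $w_\mu$, it follows that $w_\mu=w_\nu\in H_\nu$. Hence $u\ne0$ q.e.\ in $\Omega$. Exchanging the roles of $f$ and $g$, we also get $v\ne0$ q.e.\ in $\Omega$.

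Now \eqref{expand} with $\sigma=1_{\Omega\cap\{uv<0\}}\,dx$ and $\eps\downarrow0$ gives $uv\ge0$ a.e., hence q.e.\ by (P3). So $uv>0$ q.e.\ in $\Omega$, and in particular $\mu^s$-a.e. The choice $\sigma=-\mu^s$ gives $\int uv\,d\mu^s\le0$, and therefore $\mu^s=0$.
\end{proof}

We next show that nothing was lost in replacing $\Psi$ by $\Phi$. The proof adapts to our rough setting the second-order argument by which Mazari, Nadin and Privat \cite{mnp} proved a bang-bang property for logistic equations.

\begin{lemm}\label{lbang}
We have $\Phi(V)=\Psi(V)$ a.e.\ in $D$. In particular $V\in\V$.
\end{lemm}

\begin{proof}
Let $\Phi(s)<\Psi(s)$; then $s$ is finite. We claim that $s>s_0$ and that $\Phi$ is affine near $s$. Choose $c$ with $\Phi(s)<c<\Psi(s)$, and $\delta>0$ with $\Psi>c$ on $[0,s+\delta]$. If $s\le s_0$, then $t\mapsto c\big(1-(t-s)/\delta\big)$ lies below $\Psi$, which contradicts $\Phi(s)<c$. So $s>s_0$ and, decreasing $\delta$, we have $\Phi<c$ on $[s-\delta,s+\delta]\subset(s_0,+\infty)$. The affine function that agrees with $\Phi$ at $s\pm\delta$ is below $c$ on this interval and below $\Phi$ outside it. It is thus a minorant of $\Psi$, hence of $\Phi$, and by convexity it equals $\Phi$ on the interval. This proves the claim.

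Suppose the lemma is false. By the claim and a countable covering, there is a set $A\subset\Omega$ of positive measure on which $V$ takes its values in a compact subset of an open interval where $\Phi$ is finite and affine. Sobolev functions are Lipschitz outside sets of arbitrarily small measure \cite[Section 6.6]{eg}. So, after shrinking $A$, we may assume that on $A$ the functions $u,v$ are Lipschitz, bounded, bounded away from zero and of the same sign. Then $v/u$ extends from $A$ to a bounded Lipschitz function $\theta$ on $\R^d$ with $\theta\ge\theta_0>0$.

Let $h$ be bounded and zero outside $A$, with $\int_Ah\,dx=0$. For small $\eps$ of either sign we have $\int\Phi(V+\eps h)\,dx=\int\Phi(V)\,dx$, so $\mu+\eps h\,dx\in\Vb$. Hence in \eqref{expand} the first-order term vanishes and $\langle Tu,Tv\rangle_\mu\le0$. With $y=Tu=R_\mu(hu)$, this gives
\[
0\ge\int_Dhvy\,dx=\int_Dhu\,\theta y\,dx=\langle y,\theta y\rangle_\mu
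\ge\theta_0\|y\|_\mu^2-\|\nabla\theta\|_\infty\|y\|_2\|y\|_\mu .
\]
So $\|\nabla y\|_2\le C\|y\|_2$ on the vector space of all such $y$, and this space is finite-dimensional by Rellich's theorem. On the other hand, $h\mapsto y$ is injective: if $y=0$, testing with $\zeta u$, $\zeta\in C_c^\infty(D)$, gives $hu^2=0$. Since $h$ ranges over an infinite-dimensional space, we have a contradiction.
\end{proof}

\begin{theo}\label{trel}
Assume {\rm i)} and {\rm ii)}, and let $f,g\in L^2(D)$. Then the measure $\mu$ chosen above acts as $V\,dx+\infty_{D\setminus\Omega}$ with $V\in\V$, in the sense that
\begin{equation}\label{subspace}
H_\mu=\{\phi\in H_V:\phi=0\text{ q.e.\ on }D\setminus\Omega\},\qquad
\langle\cdot,\cdot\rangle_\mu=\langle\cdot,\cdot\rangle_V\ \text{ on }H_\mu .
\end{equation}
Moreover $J(\mu)=\inf_\V J$.
\end{theo}

\begin{proof}
The first assertion follows from (P2) and Lemmas \ref{lsign} and \ref{lbang}. For the second, let $V_n=+\infty$ on the quasi-open set $\{|u|<1/n\}$ and $V_n=V$ elsewhere. Then $V_n\in\V$ and, by (P3) and \eqref{subspace}, $H_{V_n}$ is a closed subspace of $H_\mu$. It contains the function $\sgn(u)(|u|-1/n)^+$, which tends to $u$ in $H_\mu$. Hence the projections $R_{V_n}f$ tend to $u$, and $J(V_n)\to J(\mu)$. Since $\V\subset\Vb$, the proof is complete.
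\end{proof}

\section{Existence of optimal potentials}\label{sexist}

It remains to compare $J(V)$ with $J(\mu)$. The functions of $H_V$ vanish a.e.\ outside $\Omega$, but they need not vanish q.e.\ there, so $H_V$ can be larger than $H_\mu$. Put $\chi=\sgn u$. By Lemma \ref{lsign} we have $\chi=\sgn v$ and $|\chi|=1_\Omega$ a.e. The following comparison takes the place of \cite[Lemma 2.2]{bmv}. It involves the sign of the states instead of the sign of the data.

\begin{lemm}\label{lcomp}
Suppose that $\chi\phi\in H^1_0(D)$ for every $\phi\in H_V$. Then $J(V)\le J(\mu)$.
\end{lemm}

\begin{proof}
For $\phi\in H_V$ we have $|\chi\phi|=|\phi|$ and $\chi^2\phi=\phi$ a.e. So multiplication by $\chi$ is a linear isometric involution of $H_V$, and hence is self-adjoint.

We first prove an inequality of Kato type:
\begin{equation}\label{kato}
\langle|u|,\phi\rangle_V\le\int_D\chi f\phi\,dx\qquad\text{for all }\phi\in H_V,\ \phi\ge0 .
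\end{equation}
The function $\max\{-\phi,\min\{nu,\phi\}\}=\chi\min\{\phi,n|u|\}$ is in $H^1_0(D)$ and is dominated by $n|u|$, so it belongs to $H_\mu$. We use it as a test function for $u$ and discard the nonnegative term $n\int_{\{n|u|\le\phi\}}|\nabla u|^2\,dx$. This gives
\[
\int_{\{n|u|>\phi\}}\nabla|u|\cdot\nabla\phi\,dx+\int_DV|u|\min\{\phi,n|u|\}\,dx\le\int_D\chi f\min\{\phi,n|u|\}\,dx ,
\]
and \eqref{kato} follows by dominated convergence. The same inequality holds with $v$ and $-g$ in place of $u$ and $f$.

Let $\tilde u=R_Vf$ and $\tilde v=-R_Vg$, and set $a=\chi(\tilde u-u)$ and $b=\chi(\tilde v-v)$. For $0\le\phi\in H_V$, \eqref{kato} gives
\[
\langle a,\phi\rangle_V=\langle\tilde u,\chi\phi\rangle_V-\langle|u|,\phi\rangle_V\ge0 ,
\]
and in the same way $\langle b,\phi\rangle_V\ge0$. The choice $\phi=b^-$ shows that $b\ge0$, and therefore $\langle a,b\rangle_V\ge0$. By \eqref{subspace}, $u$ and $v$ are the orthogonal projections of $\tilde u$ and $\tilde v$ onto $H_\mu$. Hence
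\[
J(\mu)-J(V)=\langle\tilde u,\tilde v\rangle_V-\langle u,v\rangle_V=\langle\tilde u-u,\tilde v-v\rangle_V=\langle a,b\rangle_V\ge0 .\qedhere
\]
\end{proof}

\begin{lemm}\label{lmult}
If \eqref{H} holds, there is $\lambda>0$ such that $\lambda\,\omega(V)\le uv$ a.e.\ in $\Omega$.
\end{lemm}

\begin{proof}
We may assume $|\Omega|>0$. Since $V\in\V$ and $\Psi(s_0)=+\infty$, we have $s_0<V<+\infty$ a.e.\ in $\Omega$. Choose $\delta>0$ such that $A_0=\Omega\cap\{V\ge s_0+2\delta\}$ has positive measure, and let $L>0$ be a Lipschitz constant for $\Phi$ on $[s_0+\delta,+\infty)$. Let $A\subset\Omega$ be measurable, let $\beta\ge0$ satisfy $\beta L|A_0|<\int_A\omega(V)\,dx$, and put $h=1_A-\beta1_{A_0}$. For small $\eps>0$,
\[
\frac1\eps\int_D\big(\Phi(V+\eps h)-\Phi(V)\big)\,dx\le\beta L|A_0|-\int_A\frac{\Phi(V)-\Phi(V+\eps)}\eps\,dx<0 ,
\]
because the last integrand increases to $\omega(V)$ as $\eps\downarrow0$. Thus $\mu+\eps h\,dx\in\Vb$, and \eqref{expand} gives $\int_Auv\,dx\ge\beta\int_{A_0}uv\,dx$. Taking the supremum over $\beta$, we obtain
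\[
\int_Auv\,dx\ge\lambda\int_A\omega(V)\,dx,\qquad\lambda=\frac1{L|A_0|}\int_{A_0}uv\,dx>0 .
\]
Since $A$ is arbitrary, the lemma follows.
\end{proof}

The next lemma is the main step: under \eqref{H}, the potential alone separates the two phases of $u$. The cut-off errors are estimated in $L^1$, where they can be controlled by the state equation.

\begin{lemm}\label{lsplit}
If \eqref{H} holds, then $\chi\phi\in H^1_0(D)$ for every $\phi\in H_V$.
\end{lemm}

\begin{proof}
Let $z=(u+v)/\sqrt\lambda=R_\mu(f-g)/\sqrt\lambda$. Then $\sgn z=\chi$ a.e., and $\omega(V)\le z^2$ a.e.\ in $\Omega$ by Lemma \ref{lmult}. For $t>0$ let
\[
m(t)=\big|\{s>s_0:\omega(s)>t^2\}\big| .
\]
This function is finite and nonincreasing. Since $\omega$ is nonincreasing, the inequalities $\omega(s)>z^2\ge\omega(V)$ imply $s<V$. Hence
\begin{equation}\label{Vbelow}
m(|z|)\le V\qquad\text{a.e.\ in }\Omega .
\end{equation}
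By Fubini's theorem and \eqref{H},
\[
\int_0^1m(t)\,dt=\int_{s_0}^{+\infty}\min\big\{1,\sqrt{\omega(s)}\big\}\,ds=+\infty .
\]
We can therefore choose $\delta_n\in(0,1/n)$ with $m_n:=\int_{\delta_n}^{1/n}m(t)\,dt\ge n$. Let $\eta_n$ be the odd Lipschitz function with
\[
\eta_n'(t)=m_n^{-1}\,m(|t|)\quad\text{if }\delta_n<|t|<1/n,\qquad\eta_n'(t)=0\quad\text{otherwise.}
\]
Then $|\eta_n|\le1$ and $\eta_n\to\sgn$ pointwise, and $\eta_n'(z)\le V/n$ a.e.\ by \eqref{Vbelow}. Testing the equation of $z$ with $\eta_n(z)\in H_\mu$, and using $z\eta_n(z)\ge0$, we get
\[
\int_D\eta_n'(z)|\nabla z|^2\,dx\le K:=\lambda^{-1/2}\|f-g\|_1 .
\]
For $\phi\in H_V$ the Cauchy--Schwarz inequality now gives
\[
\int_D|\phi|\,|\nabla\eta_n(z)|\,dx\le\bigg(K\int_D\eta_n'(z)\phi^2\,dx\bigg)^{1/2}\le\bigg(\frac Kn\int_DV\phi^2\,dx\bigg)^{1/2}\longrightarrow0 .
\]
Consequently $\phi\,\eta_n(z)\to\chi\phi$ and $\nabla\big(\phi\,\eta_n(z)\big)\to\chi\nabla\phi$ in $L^1(\R^d)$. Thus $\nabla(\chi\phi)=\chi\nabla\phi\in L^2$, that is, $\chi\phi\in H^1(\R^d)$. Since $|\chi\phi|\le|\phi|\in H^1_0(D)$, we conclude that $\chi\phi\in H^1_0(D)$.
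\end{proof}

\begin{theo}\label{texist}
Let $D\subset\R^d$ be a bounded open set, let $\Psi$ satisfy {\rm i)} and {\rm ii)}, and let $f,g\in L^2(D)$. Problem \eqref{minpb} has a solution in each of the following cases:
\begin{itemize}
\item[(a)] at least one of $f,g$ is nonnegative or nonpositive;
\item[(b)] $\Psi$ satisfies \eqref{H}.
\end{itemize}
\end{theo}

\begin{proof}
In case (a), one of $u,v$ has constant sign by the maximum principle. So $\chi$ is constant a.e.\ in $\Omega$, and $\chi\phi=\pm\phi$ for $\phi\in H_V$. In case (b) we use Lemma \ref{lsplit}. In both cases Lemma \ref{lcomp} applies, and together with Theorem \ref{trel} it gives $V\in\V$ and $J(V)\le J(\mu)=\inf_\V J$.
\end{proof}

The usual linearization argument extends the result to concave costs.

\begin{coro}
Assume {\rm i)} and {\rm ii)}, and let $\mathcal F:L^2(D)\to\R$ be concave and continuous. If $f$ has constant sign, or if \eqref{H} holds, then $U\mapsto\mathcal F(R_Uf)$ attains its minimum on $\V$.
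\end{coro}

\begin{proof}
The states are bounded in $H^1_0(D)$, so along some minimizing sequence they converge in $L^2(D)$ to a function $\bar u$, and $\mathcal F(\bar u)$ is the infimum. Let $g\in L^2(D)$ be a supergradient of $\mathcal F$ at $\bar u$, and let $U$ solve \eqref{minpb} for this $g$. Then
$\mathcal F(R_Uf)\le\mathcal F(\bar u)+\int_Dg(R_Uf-\bar u)\,dx\le\mathcal F(\bar u)$.
\end{proof}

\section{Necessary conditions for existence}\label{snec}

In this section we assume that $|D|\Psi(+\infty)<1$ and, after a translation, that $0\in D$. We write $B_r$ for the ball of radius $r$ centered at $0$, and $V$ again denotes a generic potential. The counterexamples are built from the problem of maximizing the compliance. For $F\in L^2(D)$ put
\[
Q(\phi,V)=\int_D\big(|\nabla\phi|^2+V\phi^2-2F\phi\big)\,dx,\qquad
E_V(F)=\int_DFR_VF\,dx=-\min_{\phi\in H^1_0(D)}Q(\phi,V).
\]
Apply Theorem \ref{trel} with $f=F$ and $g=-F$. By \eqref{subspace}, passing from $\mu$ to $V_\mu$ enlarges the energy space and so does not decrease the compliance. Hence
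\begin{equation}\label{Estar}
E^*:=\max_{\nu\in\Vb}\int_DFR_\nu F\,dx=\max_{V\in\V}E_V(F).
\end{equation}
We call $V\in\V$ \emph{maximal} for $F$ if $E_V(F)=E^*$.

\begin{lemm}\label{lcrit}
Let $F,G\in L^2(D)$, and for $V\in\V$ write $y=R_VF$. Assume that:
\begin{itemize}
\item[(1)] there is $C\ge0$ such that $\int_D(G|y|-Fy)\,dx\ge-C\big(E^*-E_V(F)\big)$ for all $V\in\V$;
\item[(2)] if $V$ is maximal, then $G|y|=Fy$ a.e., and there is a ball $B\subset D$ such that $V\in L^1(B)$, $y\in C^1(B)$, $\partial_1y>0$ in $B$, and $y$ changes sign in $B$.
\end{itemize}
If $0<\eps^2<1/(1+2C)$, then \eqref{minpb} has no solution for $f=F+\eps G$, $g=-F+\eps G$.
\end{lemm}

\begin{proof}
For these data $J(V)=-E_V(F)+\eps^2E_V(G)$. We first show that
\begin{equation}\label{infJ}
\inf_\V J\le-(1-\eps^2)E^* .
\end{equation}
Take a maximal $V$, and let $V_n\in\V$ be equal to $+\infty$ on $\{|y|<1/n\}$ and to $V$ elsewhere. The test functions $\sgn(y)(|y|-1/n)^+$ show that $E_{V_n}(F)\to E^*$. For $\phi\in H_{V_n}$ we have $\sgn(y)\phi=\eta(y)\phi$, where $\eta$ is a smooth function with $\eta(t)=\sgn t$ for $|t|\ge1/(2n)$, and $\phi\nabla\eta(y)=0$ a.e. Thus multiplication by $\sgn y$ is an isometric involution of $H_{V_n}$. Since $G\phi=F\sgn(y)\phi$ by (2), we obtain $E_{V_n}(G)=E_{V_n}(F)$, and \eqref{infJ} follows.

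Now let $V\in\V$ be arbitrary. Since $\||y|\|_V^2=\int_DFy\,dx=E_V(F)$, we have
\[
E_V(G)=E_V(F)+2\int_D(G|y|-Fy)\,dx+\big\|R_VG-|y|\big\|_V^2 .
\]
Hence, by (1),
\[
J(V)+(1-\eps^2)E^*\ge\big(1-(1+2C)\eps^2\big)\big(E^*-E_V(F)\big)+\eps^2\big\|R_VG-|y|\big\|_V^2 .
\]
In view of \eqref{infJ}, a solution $V$ of \eqref{minpb} must be maximal and must satisfy $R_VG=|y|$. Let $B$ be as in (2), and let $0\le\zeta\in C_c^\infty(B)$ be positive at some zero of $y$. Since $V\in L^1(B)$, the function $\zeta(1-n|y|)^+$ belongs to $H_V$. Using it in the equation $R_VG=|y|$, we find
\[
n\int_{\{|y|<1/n\}}\zeta|\nabla y|^2\,dx=\int_B(1-n|y|)^+\Big(\nabla|y|\cdot\nabla\zeta+(V|y|-G)\zeta\Big)\,dx .
\]
As $n\to\infty$ the right-hand side tends to $0$, because $B\cap\{y=0\}$ has measure zero. By the coarea formula the left-hand side tends to $2\int_{\{y=0\}}\zeta|\nabla y|\,d\mathcal H^{d-1}>0$. This is a contradiction.
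\end{proof}

We begin with the first half of \eqref{H}.

\begin{lemm}\label{lfirst}
If $\Psi(s_0)<+\infty$, there are Lipschitz functions $f,g$, compactly supported in $D$, for which \eqref{minpb} has no solution.
\end{lemm}

\begin{proof}
Fix $r>0$ with $B_{3r}\subset D$ and $|B_r|\Psi(s_0)+|D|\Psi(+\infty)\le1$. Define
\[
y_0=x_1\big((r^2-|x|^2)^+\big)^3,\qquad F=-\Delta y_0+s_0y_0,\qquad G=\sgn(x_1)F+K\xi,
\]
where $\xi=\big(\min\{|x|-r,\,2r-|x|\}\big)^+$ and $K>0$ is chosen below. The function $F$ is Lipschitz and vanishes on $\{x_1=0\}$, so $G$ is Lipschitz too. We verify the hypotheses of Lemma \ref{lcrit}.

Every $V\in\V$ satisfies $V\ge s_0$ a.e. With $y=R_VF$ and $\psi=y-y_0$, expanding $Q(y,V)=-E_V(F)$ gives
\begin{equation}\label{deficit}
\int_DFy_0\,dx-E_V(F)=\int_D\big(|\nabla\psi|^2+s_0\psi^2+(V-s_0)y^2\big)\,dx .
\end{equation}
The potential equal to $s_0$ on $B_r$ and to $+\infty$ elsewhere is admissible, and its state is $y_0$. Hence $E^*=\int_DFy_0\,dx$, and every maximal $V$ has $y=y_0$ and $V=s_0$ a.e.\ in $B_r$. This proves (2), with $B$ a small ball centered at $0$.

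We turn to (1). In $B_r$ the function $G|y|-Fy$ vanishes a.e.\ outside $\{yy_0<0\}$, and on this set $|y|=|\psi|-|y_0|$. Therefore
\begin{equation}\label{lower}
\int_D(G|y|-Fy)\,dx\ge K\int_D\xi|y|\,dx-2\int_{B_r}|F|\,(|\psi|-|y_0|)^+\,dx .
\end{equation}
Put $t=r-|x|$. In $B_r$ we have $|F|\le C|x_1|t$ and $|y_0|\ge r^3|x_1|t^3$, so
\[
|F|\le Ct,\qquad|F|\le C|y_0|/t^2 .
\]
We use the elementary inequality $a(b-a)^+\le b^2/4$ for $a,b\ge0$. On $B_{r/2}$ it bounds the last integrand in \eqref{lower} by $C\psi^2$. On $B_r\setminus B_{r/2}$ consider the reflection $x^*=(2r-|x|)x/|x|$, which is bi-Lipschitz, and let $\psi^*(x)=\psi(x^*)$. Since $\psi^*(x)=y(x^*)$ and $\xi(x^*)=t$,
\[
|F|(|\psi|-|y_0|)^+\le|F||\psi^*|+|F|\big(|\psi-\psi^*|-|y_0|\big)^+\le C\,\xi(x^*)|y(x^*)|+C\,\frac{(\psi-\psi^*)^2}{t^2}.
\]
On almost every ray $\psi-\psi^*$ vanishes at $t=0$. By the one-dimensional Hardy inequality, the integral of the last term is at most $C\|\nabla\psi\|_2^2$. Together with Poincar\'e's inequality, this gives
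\[
2\int_{B_r}|F|\,(|\psi|-|y_0|)^+\,dx\le C_1\int_D\xi|y|\,dx+C_1\|\nabla\psi\|_2^2 ,
\]
with $C_1$ independent of $V$ and $K$. We take $K=C_1$. Then (1) follows from \eqref{deficit} and \eqref{lower}.
\end{proof}

For the second half of \eqref{H}, assume that
\begin{equation}\label{notH}
\int_{s_0+1}^{+\infty}\sqrt{\omega(s)}\,ds<+\infty,\qquad\lim_{s\to+\infty}\Psi(s)=\Psi(+\infty).
\end{equation}
We show that the state of a maximal potential then solves its equation across its zero set. Below, $R_0$ is the resolvent of the Dirichlet Laplacian of $D$.

\begin{lemm}\label{lreg}
Assume \eqref{notH}. There is a constant $C_0$, depending only on $D$ and $\Psi$, with the following property. If $F\in L^2(D)\setminus\{0\}$, $V$ is maximal for $F$ and $y=R_VF$, then
\begin{gather}
\|\nabla(y-R_0F)\|_2\le C_0\|R_0F\|_2,\label{r1}\\
|y|\le C_0\|y\|_2\sqrt{\omega(k)}\quad\text{a.e.\ on }\{V>k\},\text{ for every }k>s_0,\label{r2}\\
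|Vy|\le C_0\big(|y|+\|y\|_2\big)\quad\text{a.e.},\qquad-\Delta y+Vy=F\quad\text{in }\mathcal D'(D).\label{r3}
\end{gather}
\end{lemm}

\begin{proof}
Fix a finite $M>s_0$ with $\kappa:=1-|D|\Psi(M)>0$. The constant potential $M$ is admissible, so $E^*>0$ and $y\ne0$. With $y_0=R_0F$,
\[
\|\nabla(y-y_0)\|_2^2=Q(y,0)-Q(y_0,0)\le Q(y,V)-Q(y_0,0)\le Q(y_0,M)-Q(y_0,0)=M\|y_0\|_2^2 ,
\]
which is \eqref{r1}. Multiplying $F$ by a positive constant does not affect maximality, so we may assume $\|y\|_2^2=\kappa/(2M)$.

Let $U\le V$ be a potential with $\delta:=\int_D\big(\Phi(U)-\Phi(V)\big)\,dx<+\infty$. Put $\tau=\delta/(\delta+\kappa)$ and $U'=(1-\tau)U+\tau M$. By convexity,
\[
\int_D\Phi(U')\,dx\le(1-\tau)(1+\delta)+\tau(1-\kappa)=1,
\]
so $U'\in\Vb$. By \eqref{Estar}, $Q(y,V)\le Q(\phi,U')$ for all $\phi\in H^1_0(D)$. Since $U'\le U+M\delta/\kappa$, we obtain
\begin{equation}\label{pen}
Q(y,V)\le Q(\phi,U)+\int_D\big(\Phi(U)-\Phi(V)\big)\,dx\qquad\text{whenever }\|\phi\|_2^2\le\kappa/M .
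\end{equation}

Take $\phi=y$, and let $U=k$ on an arbitrary measurable subset of $\{k<V<+\infty\}$ and $U=V$ elsewhere. It follows that a.e.\ on $\{k<V<+\infty\}$
\[
(V-k)y^2\le\Phi(k)-\Phi(V)\le\omega(k)(V-k).
\]
Since $y=0$ a.e.\ on $\{V=+\infty\}$, this proves \eqref{r2}. The function $\sqrt\omega$ is nonincreasing and integrable at infinity, so $\Lambda:=\sup_{k\ge M}k\sqrt{\omega(k)}$ is finite. Letting rational $k$ increase to $V(x)$ at the points where $M<V(x)<+\infty$, we get $|Vy|\le M|y|+\Lambda$ a.e. This is the first part of \eqref{r3}.

Finally, let $\zeta\in C_c^\infty(D)$ and $t\in\R$. For large $k$ we may use \eqref{pen} with $U=\min\{V,k\}$ and $\phi=y+t\zeta/k$. Since $Q(y,U)\le Q(y,V)$, multiplication by $k$ gives
\[
0\le2t\int_D\big(\nabla y\cdot\nabla\zeta+Uy\zeta-F\zeta\big)\,dx+t^2\int_D\Big(\frac{|\nabla\zeta|^2}k+\zeta^2\Big)dx+|D|\,k\big(\Phi(k)-\Phi(+\infty)\big).
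\]
By \eqref{notH}, $\Phi$ is continuous at $+\infty$ and
\[
k\big(\Phi(k)-\Phi(+\infty)\big)=k\int_k^{+\infty}\omega\,ds\le\Lambda\int_k^{+\infty}\sqrt\omega\,ds\longrightarrow0 .
\]
Letting $k\to\infty$, we find $0\le2t\int_D(\nabla y\cdot\nabla\zeta+Vy\zeta-F\zeta)\,dx+t^2\|\zeta\|_2^2$ for all $t\in\R$. So the coefficient of $t$ vanishes, which completes the proof of \eqref{r3}.
\end{proof}

\begin{lemm}\label{lsecond}
If \eqref{notH} holds, there are $f,g\in C_c^\infty(D)$ for which \eqref{minpb} has no solution.
\end{lemm}

\begin{proof}
Let $0<\delta\le1/2$, and let $\rho\in C_c^\infty(B_\delta)$ be nonnegative and radial, with integral $1$. For small $r>0$ put
\[
P(x)=\rho(x-e_1)-\rho(x+e_1),\qquad F(x)=r^{-1}P(x/r),\qquad G=|F| .
\]
Then $F,G\in C_c^\infty(D)$, and hypothesis (1) of Lemma \ref{lcrit} holds with $C=0$. We claim that, for suitable $\delta$ and $r$, the state $y$ of every maximal $V$ has the following properties:
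\begin{itemize}
\item[$(*)$] $Fy\ge0$ in $D$, and there is a ball $B\subset D$ in which $y$ is of class $C^1$, changes sign, and satisfies $\inf_B\partial_1y>0$.
\end{itemize}
The claim implies the lemma. Indeed, it gives $G|y|=Fy$ and, by Fubini's theorem, $|B\cap\{|y|\le t\}|\le Ct$ for $t\ge0$. Then \eqref{r2} yields $|B\cap\{V>k\}|\le C\sqrt{\omega(k)}$ for $k>s_0$, and so $V\in L^1(B)$ by \eqref{notH}. Hence hypothesis (2) holds as well. In the proof of $(*)$, all estimates are uniform with respect to the maximal potential $V$.

\smallskip\emph{The case $d\ge2$.} Take $\delta=1/2$ and let $N$ be the Newtonian potential of $P$ (logarithmic if $d=2$), so that $-\Delta N=P$. The function $N$ is smooth, odd in $x_1$ and positive for $x_1>0$. Moreover $\partial_1N(0)>0$ and $|N(x)|\le C(1+|x|)^{1-d}$. Let $N_r(x)=rN(x/r)$ and $q=d+1$. Then $-\Delta N_r=F$ and, since $q(d-1)>d$,
\[
\|N_r\|_q\le Cr^{1+d/q}=o(r)\qquad\text{as }r\to0 .
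\]
Fix $R$ with $B_{2R}\subset D$. Outside $B_R$ we have $|N_r|\le Cr^d$, so by the weak maximum principle the harmonic function $R_0F-N_r$ is bounded in $D$ by $Cr^d=o(r)$. By \eqref{r1} and Poincar\'e's inequality, both $y$ and $\psi=y-N_r$ have $L^2(D)$ norm $o(r)$. By \eqref{r3},
\[
|\Delta\psi|=|Vy|\le C_0|\psi|+C_0\big(|N_r|+\|y\|_2\big).
\]
Thus $\Delta\psi=c\psi+e$ with $\|c\|_\infty\le C_0$ and $\|e\|_q=o(r)$. Since $q>d$, the interior $L^\infty$ and $W^{2,q}$ estimates \cite[Chapters 8 and 9]{gt} give $\|\psi\|_{C^1(B_R)}=o(r)$. Therefore $y(r\,\cdot)/r\to N$ in $C^1(\overline B_2)$. On the support of $P$ the function $N$ is bounded away from zero, and $PN\ge0$. Near $0$ it changes sign and $\partial_1N$ is bounded below by a positive constant. Hence $(*)$ holds for small $r$.

\smallskip\emph{The case $d=1$.} Here $N$ does not decay, and we argue directly. Let $(\alpha,\beta)$ be the component of $D$ containing $0$, and let $\theta(x)=-\int_\alpha^xF$. Then $0\le\theta\le1$, $\theta=1$ for $|x|\le(1-\delta)r$, $\theta=0$ for $|x|\ge(1+\delta)r$, and $\int\theta\,dx=2r$. The positive constants $C,c,c_1,\ell$ below do not depend on $\delta$ or on the small parameter $r$.

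On $(\alpha,\beta)$ we have $(R_0F)'=\theta-2r/(\beta-\alpha)$, and $R_0F=0$ on the other components. So $|R_0F|\le2r$, and \eqref{r1} gives $|y|\le Cr$ in $D$. On $(\alpha,\beta)$ the function $e=y'-\theta$ has integral $-2r$ and, by \eqref{r3}, derivative $Vy$. Hence
\begin{equation}\label{oned}
|e|+|e'|\le Cr,\qquad y(2r)-y(-2r)=2r+O(r^2).
\end{equation}
We show that
\begin{equation}\label{twosides}
y(2r)\ge c_1r,\qquad y(-2r)\le-c_1r .
\end{equation}
By \eqref{oned}, either $y(2r)\ge r/2$ or $y(-2r)\le-r/2$. The two cases are treated in the same way, so assume the first. For $|x|>2r$ we have $y''=Vy$, so $y^2$ is convex on $(\alpha,-2r)$ and on $(2r,\beta)$. As $y(\alpha)=y(\beta)=0$, the function $|y|$ is nondecreasing on the first interval and nonincreasing on the second. In particular $y$ is nonnegative, and thus convex, on $(2r,\beta)$. Consequently
\[
e(2r)=y'(2r)\le-\frac{y(2r)}{\beta-2r}\le-cr .
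\]
By \eqref{oned} there is $\ell\in(0,|\alpha|)$ such that $y'=e\le-cr/2$ on $(-\ell,-2r)$ for small $r$. Since $|y|$ is nondecreasing on this interval, $y\le0$ there. Therefore $y(-2r)\le-cr(\ell-2r)/2$, and \eqref{twosides} follows.

For $|x\mp r|\le\delta r$, \eqref{oned} gives $|y(x)-y(\pm2r)|\le2\delta r+Cr^2$. We fix $\delta\le c_1/4$ and then take $r$ small. By \eqref{twosides}, $\pm y>0$ on $\{|x\mp r|\le\delta r\}$, while $y'\ge1/2$ on $B=\{|x|<(1-\delta)r\}$. This proves $(*)$.
\end{proof}

\begin{theo}\label{tiff}
Let $D\subset\R^d$ be a nonempty bounded open set. Let $\Psi$ be nonincreasing, lower semicontinuous and continuous at $+\infty$, with $|D|\Psi(+\infty)<1$. The following are equivalent:
\begin{itemize}
\item[(a)] problem \eqref{minpb} has a solution for all $f,g\in L^2(D)$;
\item[(b)] problem \eqref{minpb} has a solution for all Lipschitz $f,g$ with compact support in $D$;
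\item[(c)] $\Psi$ satisfies \eqref{H}.
\end{itemize}
\end{theo}

\begin{proof}
The hypotheses imply i) and ii). Clearly (a) implies (b). By Lemmas \ref{lfirst} and \ref{lsecond}, (b) implies (c). By Theorem \ref{texist}, (c) implies (a).
\end{proof}

Continuity at $+\infty$ was used only to prove that the integral condition in \eqref{H} is necessary, and we do not claim this necessity for functions with a jump at $+\infty$. The borderline case $|D|\Psi(+\infty)=1$ is easily settled. There $\V$ consists of the potentials with $\Psi(V)=\Psi(+\infty)$ a.e., that is, $V\ge s_1$ a.e.\ for some $s_1\in[0,+\infty]$. If $s_1=+\infty$, then $\V$ has one element. If $s_1<+\infty$, then \eqref{H} fails, and Lemma \ref{lfirst}, applied to the function equal to $+\infty$ on $[0,s_1)$ and to $0$ elsewhere, gives data with no solution.

\section{Some examples}\label{sexam}

The first three examples hold for every $D$ and in every dimension.

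\begin{exam}
For $\Psi(s)=s^{-p}$, $p>0$, we have $s_0=0$ and $\sqrt{\omega(s)}=\sqrt p\,s^{-(p+1)/2}$. If $p\le1$, problem \eqref{minpb} has a solution for all $f,g\in L^2(D)$. If $p>1$, it has no solution for some $f,g\in C_c^\infty(D)$. On a finer scale, the convex function $\Psi(s)=s^{-1}\log^{-\beta}(e+s)$, $\beta\ge0$, satisfies \eqref{H} exactly when $\beta\le2$.
\end{exam}

\begin{exam}
For $\Psi(s)=e^{-\alpha s}/m$, with $\alpha,m>0$, both halves of \eqref{H} fail, and Lemma \ref{lsecond} gives smooth data with no solution. So for this constraint the sign assumption in \cite[Theorem 2.4 and Remark 2.5]{bmv} cannot be dropped. The simulations in \cite{bmv} use $g=1$ and are not affected.
\end{exam}

\begin{exam}
The constraint $|\{V<1\}|\le m$ corresponds to $\Psi=m^{-1}1_{[0,1)}$, which is neither convex nor strictly decreasing. A solution exists whenever one of the data has constant sign, but not for all data. By contrast, let $\Psi=2^{-j}$ on $[2^j,2^{j+1})$ for $j\in\mathbb Z$, with $\Psi(0)=+\infty$ and $\Psi(+\infty)=0$. Then $\Phi$ interpolates $1/s$ linearly between the points $2^j$, and $\omega=2^{-2j-1}$ on $[2^j,2^{j+1})$. So \eqref{H} holds, and for this step function a solution exists for all $f,g\in L^2(D)$.
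\end{exam}

\begin{exam}
Lower semicontinuity cannot be omitted from Theorem \ref{texist}(a). Let $\Psi=+\infty$ on $[0,1]$ and $\Psi=0$ on $(1,+\infty]$, so that $\V=\{V>1\text{ a.e.}\}$, and take $f=1$, $g=-1$. Then $J(1+1/n)\to J(1)$, while the computation in \eqref{deficit} shows that $J(V)>J(1)$ for every $V\in\V$.
\end{exam}

\end{document}
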